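# Piecewise Linear Paths of the Huberized Multiclass Support Vector Machine at a Fixed Ridge Parameter: A Proof by Finite Differences

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a short proof of the path theorem of Li and Jia for the huberized multiclass support vector machine (HMSVM). The ridge parameter is positive and held fixed, as it is between consecutive events of their scheme. An identity for finite increments of the objective yields piecewise linearity without derivatives, subgradients, multipliers or rank assumptions. When the reduced Hessian is nonsingular, the same identity gives the slope, correcting a sign and a scale factor in the published formula. Exchanging two genes proves the grouping inequality with one quarter of the published constant.

**Key words** Finite difference, grouping effect, piecewise linearity, solution path, support vector machine (SVM)

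The elastic net [1] gives similar coefficients to correlated genes, and Wang, Zhu and Zou [2, 3] combined it with binary SVMs. Li and Jia [4] introduced the multiclass version, the HMSVM. Their main theorem states that its coefficients are piecewise linear in the $L_1$ parameter and gives the slope of each piece. They also proved a grouping inequality.

Piecewise linear paths go back to Markowitz and Ritter; see Schmelzer and Hastie [5] for the history. Li and Jia eliminate one class and expand the stationarity equations block by block. Rosset and Zhu [6] split the coefficients into positive and negative parts and use the Karush–Kuhn–Tucker (KKT) conditions. The closest argument to ours, and the simplest earlier one known to us, is that of Mairal and Yu [7, Lemmas 1 and 2] for the lasso under a rank assumption. They derive the subgradient conditions and check that these survive interpolation between two solutions with equal signs. Hobson, Butcher and Lentati [8, Theorem 6] allow linear constraints, using a positive definite Hessian and multipliers supplied by a Farkas argument.

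These proofs all start from optimality conditions, which are awkward for the HMSVM for two reasons:

1) The sum-to-zero constraint couples the nonsmooth terms. One must either carry multipliers together with subgradients, or eliminate a class and handle absolute values of sums.

2) The biases are not penalized and the loss has linear pieces. The Hessian can therefore be singular, and the biases need not be unique.

This paper keeps the interpolation idea of [7] and removes the optimality conditions. Between two minimizers with the same sign pattern, each small increment of the objective is an affine function of the interpolation parameter. It is nonnegative at both ends, so it is nonnegative in between. Neither difficulty arises in this argument.

We first prove the grouping inequality. Next, we prove the path theorem for a fixed positive ridge parameter, assuming nonsingularity only for the slope formula. Finally, we express the slope in the coordinates of [4] and check it on an example.

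## 1 Problem statement

Let $(\boldsymbol x_i,y_i)\in\mathbb R^p\times\{1,\dots,K\}$, $i=1,\dots,n$, be the training data. Put $a_{ik}=I(y_i\ne k)$, where $I(\cdot)$ is the indicator function. The decision functions are $f_k(\boldsymbol x)=b_k+\boldsymbol w_k^{\mathrm T}\boldsymbol x$. Gene $j$ has expression vector $\boldsymbol x_{(j)}=(x_{1j},\dots,x_{nj})^{\mathrm T}$ and coefficient vector $\boldsymbol w_{(j)}=(w_{1j},\dots,w_{Kj})^{\mathrm T}$. Norms of the matrix $w=(w_{kj})$ are taken entrywise.

We collect the unknowns in one vector $\theta=(\boldsymbol b,w)$, with $\theta_{k0}=b_k$ and $\theta_{kj}=w_{kj}$, and put $x_{i0}=1$. The sum-to-zero constraint says that $\theta$ lies in the subspace

$$V=\Big\{\theta:\ \sum_{k=1}^K\theta_{kj}=0,\quad j=0,\dots,p\Big\}.$$

The problem is to describe how the HMSVM solution in $V$ depends on the genes and on the $L_1$ parameter.

## 2 Main results

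### 2.1 Huberized multiclass support vector machine

Fix $\delta>0$ and $\lambda_2>0$. The huberized hinge loss

$$\phi(z)=\begin{cases}0,&z<-1,\\ (1+z)^2/(2\delta),&-1\le z<-1+\delta,\\ 1+z-\delta/2,&z\ge-1+\delta\end{cases}\tag{1}$$

is convex, nondecreasing, 1-Lipschitz and differentiable. For $\lambda\ge0$ (denoted $\lambda_1$ in [4]), the HMSVM minimizes over $V$ the convex function

$$F_\lambda(\theta)=\frac1n\sum_{i=1}^n\sum_{k=1}^Ka_{ik}\,\phi\big(f_k(\boldsymbol x_i)\big)+\lambda_2\|w\|_2^2+\lambda\|w\|_1.\tag{2}$$

We call $(\lambda,\theta)$ an *optimal pair* if $\theta$ is a minimizer.

We may assume that at least two classes occur in the data. If only class $y$ occurs, the point of $V$ with $w=0$ and $b_k=-1$ for $k\ne y$ gives $F_\lambda=0$ for every $\lambda$.

Minimizers exist and are bounded uniformly in $\lambda$. Indeed, the inequality $F_\lambda(\theta)\le F_\lambda(0)=(K-1)\phi(0)$ bounds $w$. It then bounds each $b_k$ from above, since some $a_{ik}=1$, and the constraint bounds $b_k$ from below. The optimal matrix $\hat w$ is unique because $\|w\|_2^2$ is strictly convex. By continuity of (2), a limit of optimal pairs is optimal.

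For a given $\theta$, let $\mathcal L_k,\mathcal E_k,\mathcal R_k$ be the sets of indices $i$ for which $f_k(\boldsymbol x_i)$ lies in the first, second and third range of (1), respectively. Let $\mathcal A_k=\{j:w_{kj}\ne0\}$. Here $k=1,\dots,K$, and $\mathcal A_K$ is the set $\bar{\mathcal A}$ of [4]. An *event* is a change in one of these sets.

Between events at $\lambda^l>\lambda^{l+1}$, Li and Jia hold the ridge parameter at

$$\lambda_2^l=\beta-\frac{\beta-\alpha}{\ln(\mathrm e+\lambda^l)},\qquad0<\alpha<\beta.\tag{3}$$

Since $\lambda_2^l\ge\alpha>0$, results for a fixed $\lambda_2>0$ apply to every stage of their scheme.

### 2.2 The grouping effect

The proofs in [2, 4] average two genes and estimate the loss and the two penalties separately. We exchange the genes, which leaves both penalties unchanged. The final step, weighing strong convexity against a Lipschitz loss, is familiar from stability theory [9].

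**Theorem 1.** For $\lambda\ge0$, $\lambda_2>0$ and any genes $m,r$,

$$\|\hat{\boldsymbol w}_{(m)}-\hat{\boldsymbol w}_{(r)}\|_2\le\frac{\sqrt K}{4n\lambda_2}\|\boldsymbol x_{(m)}-\boldsymbol x_{(r)}\|_1.\tag{4}$$

If $\boldsymbol x_{(m)}$ and $\boldsymbol x_{(r)}$ have unit Euclidean norm and $\rho=\boldsymbol x_{(m)}^{\mathrm T}\boldsymbol x_{(r)}$, then

$$\|\hat{\boldsymbol w}_{(m)}-\hat{\boldsymbol w}_{(r)}\|_2\le\frac{\sqrt K}{4\sqrt n\,\lambda_2}\sqrt{2(1-\rho)}.\tag{5}$$

**Proof.** Put $\boldsymbol d=\hat{\boldsymbol w}_{(m)}-\hat{\boldsymbol w}_{(r)}$ and $\boldsymbol u=\boldsymbol x_{(m)}-\boldsymbol x_{(r)}$. Obtain $\theta^*\in V$ from a minimizer $\hat\theta$ by exchanging columns $m$ and $r$ of $\hat w$. Then $f_k(\boldsymbol x_i)$ changes by $-d_ku_i$, and $\|w^*-\hat w\|_2^2=2\|\boldsymbol d\|_2^2$. Since $\phi$ is nondecreasing and 1-Lipschitz, and $\sum_kd_k=0$,

$$F_\lambda(\theta^*)-F_\lambda(\hat\theta)\le\frac1n\sum_{i,k}[-d_ku_i]_+=\frac{\|\boldsymbol u\|_1\|\boldsymbol d\|_1}{2n}.$$

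As $F_\lambda-\lambda_2\|w\|_2^2$ is convex, for $0<t<1$ we have

$$0\le F_\lambda\big((1-t)\hat\theta+t\theta^*\big)-F_\lambda(\hat\theta)\le t\,\frac{\|\boldsymbol u\|_1\|\boldsymbol d\|_1}{2n}-2\lambda_2t(1-t)\|\boldsymbol d\|_2^2.$$

Divide by $t$, let $t\to0$, and use $\|\boldsymbol d\|_1\le\sqrt K\|\boldsymbol d\|_2$ to get (4). For normalized genes, $\|\boldsymbol u\|_1\le\sqrt n\|\boldsymbol u\|_2=\sqrt{2n(1-\rho)}$, which gives (5). □

Theorem 1 of [4] is (5) without the factor 4.

### 2.3 The piecewise linear regularization solution

The slope is expressed through three objects attached to $\theta$.

- The sign vector $s$ has entries $s_{k0}=0$ and $s_{kj}=\operatorname{sgn}w_{kj}$.
- The matrix $H=\operatorname{diag}(H_1,\dots,H_K)$ has blocks
$$(H_k)_{jj'}=\frac1{n\delta}\sum_{i\in\mathcal E_k}a_{ik}x_{ij}x_{ij'}+2\lambda_2I(j=j'\ge1),\qquad0\le j,j'\le p.$$
- The columns of $P$ are a basis of $W=\{h\in V:\ h_{kj}=0\text{ whenever }j\ge1\text{ and }w_{kj}=0\}$.

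We call $M=P^{\mathrm T}HP$ the reduced Hessian.

**Theorem 2.** Fix $\lambda_2>0$, for example the value (3).

1) Every interval $[0,\Lambda]$ is a union of finitely many closed intervals, on each of which some affine function of $\lambda$ is a minimizer. In particular, $\hat w$ is continuous and piecewise linear on $[0,\Lambda]$, and so is $\hat{\boldsymbol b}$ if it is unique throughout.

2) Let $J$ be an interval with endpoints $\lambda^{l+1}<\lambda^l$. Let $\hat\theta(\lambda)$, $\lambda\in J$, be minimizers whose sets $\mathcal L_k,\mathcal E_k,\mathcal R_k,\mathcal A_k$ do not change on $J$. If $M$ is nonsingular, then

$$\hat\theta(\lambda)=\hat\theta^l-(\lambda-\lambda^l)\,PM^{-1}P^{\mathrm T}s,\qquad\lambda\in J,\tag{6}$$

where $\hat\theta^l$ is a minimizer at $\lambda^l$.

Define the *pattern* of $\theta$ as the list of signs, in $\{-1,0,1\}$, of all the numbers

$$w_{kj},\qquad f_k(\boldsymbol x_i)+1,\qquad f_k(\boldsymbol x_i)+1-\delta.$$

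There are finitely many patterns, and the points with a given pattern form a convex set. For $h=(h_b,h_w)$, write

$$\Delta_\lambda(\theta;h)=F_\lambda(\theta+h)-F_\lambda(\theta).$$

**Lemma 1.** If $\theta=(\boldsymbol b,w)$ and $\theta'$ have the same pattern, then for all sufficiently small $h$,

$$\Delta_{\lambda'}(\theta';h)-\Delta_\lambda(\theta;h)=h^{\mathrm T}H(\theta'-\theta)+(\lambda'-\lambda)\big(\|w+h_w\|_1-\|w\|_1\big).\tag{7}$$

If they share only $s$ and the sets $\mathcal L_k,\mathcal E_k,\mathcal R_k$, then (7) holds up to $o(\|h\|)$.

**Proof.** Each term of (2) is a multiple of $\psi(z)$, where $z$ is a linear function of $\theta$ and $\psi$ is $\phi$, the square or the absolute value. Let $z,z',\eta$ be the values of this linear function at $\theta,\theta',h$. Let $q$ be the quadratic coefficient of the piece of $\psi$ containing $z$. For small $\eta$,

$$[\psi(z'+\eta)-\psi(z')]-[\psi(z+\eta)-\psi(z)]=2q(z'-z)\eta.\tag{8}$$

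Indeed, if $z$ is a knot of $\psi$, then $z'=z$ and both sides vanish. Otherwise all four arguments lie in one piece, where $\psi$ is a polynomial of degree at most two.

Summing (8) with the weights of $F_{\lambda'}$ gives $\Delta_{\lambda'}(\theta';h)-\Delta_{\lambda'}(\theta;h)=h^{\mathrm T}H(\theta'-\theta)$. By (2), the remaining difference $\Delta_{\lambda'}(\theta;h)-\Delta_\lambda(\theta;h)$ is the last term of (7).

The weaker hypothesis affects only the terms with $\psi=\phi$. For these, the left side of (8) is $(\phi'(z')-\phi'(z))\eta+o(\eta)=2q(z'-z)\eta+o(\eta)$. □

**Proof of Theorem 2.** 1) Take optimal pairs $(\lambda,\theta)$ and $(\lambda',\theta')$ with the same pattern. Fix $t\in[0,1]$ and put

$$(\lambda_t,\theta_t)=(1-t)(\lambda,\theta)+t(\lambda',\theta').$$

The point $\theta_t$ has that pattern too. Replacing $(\lambda',\theta')$ by $(\lambda_t,\theta_t)$ multiplies the right side of (7) by $t$. Hence, for all small $h\in V$,

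$$\Delta_{\lambda_t}(\theta_t;h)=(1-t)\,\Delta_\lambda(\theta;h)+t\,\Delta_{\lambda'}(\theta';h)\ge0.\tag{9}$$

A local minimum of a convex function is global, so $(\lambda_t,\theta_t)$ is optimal.

Thus the optimal pairs with a given pattern and with $\lambda\in[0,\Lambda]$ form a convex set. Its closure is a compact convex set of optimal pairs. In each nonempty closure, join a point with least $\lambda$ to a point with greatest $\lambda$. These finitely many segments consist of optimal pairs, and their $\lambda$-ranges cover $[0,\Lambda]$.

2) Since $\hat w$ is continuous and its support is constant on $J$, the vector $s$ is constant on $J$. Take $\lambda,\lambda'\in J$, with minimizers $\theta=\hat\theta(\lambda)$ and $\theta'=\hat\theta(\lambda')$. Apply Lemma 1 with $h=\varepsilon v$, where $v$ is a column of $P$.

This perturbation moves no zero entry of $w$. Both increments in (7) are therefore differentiable at $\varepsilon=0$, where they attain their minimum, so both are $o(\varepsilon)$. Also $\|w+h_w\|_1-\|w\|_1=\varepsilon v^{\mathrm T}s$ for small $\varepsilon$. Dividing by $\varepsilon$ and letting $\varepsilon\to0$, for each column $v$, gives

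$$P^{\mathrm T}H(\theta'-\theta)=-(\lambda'-\lambda)P^{\mathrm T}s.$$

Since $\theta'-\theta\in W$, we can write $\theta'-\theta=Pc$, and then $c=-(\lambda'-\lambda)M^{-1}P^{\mathrm T}s$. This proves (6). The pair $(\lambda^l,\hat\theta^l)$ is a limit of optimal pairs, so it is optimal. □

Part 1) uses only the exact form of (7), whose proof involves no derivative. It therefore also holds for the ordinary hinge loss $[1+z]_+$, with the sum over $\mathcal E_k$ omitted from $H$.

Under rule (3), $\hat\theta^l$ is a minimizer for the current value $\lambda_2^l$, as equations (20) and (21) of [4] also require. Resetting $\lambda_2$ can move the minimizer, so no continuity across resets is asserted.

### 2.4 The slope in coordinates

Let $e_{kj}$ denote the coordinate vectors. For each $j$, list the classes with $w_{kj}\ne0$, taking all classes when $j=0$. If the list is nonempty, let $\kappa(j)$ be its last class. The vectors $e_{kj}-e_{\kappa(j)j}$, for the other listed classes $k$, form a basis of $W$.

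Li and Jia derive equations for $j\in\mathcal A_k\cap\mathcal A_K$ but have unknowns for all $j\in\mathcal A_k$. Their system is thus square when $\mathcal A_k\subseteq\mathcal A_K$ for all $k<K$. In that case $\kappa(j)=K$, and

$$M_{kj,k'j'}=I(k=k')(H_k)_{jj'}+(H_K)_{jj'},\qquad(P^{\mathrm T}s)_{kj}=s_{kj}-s_{Kj}.$$

List the biases first, and note that $-s_{Kj}=\operatorname{sgn}\sum_{k<K}w_{kj}$ for $j\ge1$. In the block notation of [4], these formulas read

$$M=\begin{bmatrix}A_{11}/(n\delta)&A_{12}/(n\delta)\\ A_{12}^{\mathrm T}/(n\delta)&A_{22}\end{bmatrix},\qquad P^{\mathrm T}s=1^\alpha.\tag{10}$$

So (6) is formula (16) of [4], and the slopes $\bar a_{kj}$ are the corresponding entries of $-M^{-1}1^\alpha$. The printed statement uses $A_l^{-1}1^\alpha$, where $A_l$ is the matrix in (10) without the divisors $n\delta$. Equations (22) and (23) of [4] agree with the corrected version, and Example 1 shows that both the sign and the scaling must be changed. Formula (6) also covers the case $\mathcal A_k\not\subseteq\mathcal A_K$.

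## 3 Examples

Both examples have $n=K=2$, $y_1=1$ and $y_2=2$, so that $f_2=-f_1$.

**Example 1.** Let $p=1$, $x_1=2$, $x_2=0$ and $\delta=1$, and write $f_1(x)=b+wx$. Then

$$F_\lambda=\tfrac12[\phi(-b-2w)+\phi(b)]+2\lambda_2w^2+2\lambda|w|.$$

By convexity the loss is at least $\phi(-w)$, with equality at $b=-w$. For $0\le\lambda<1/2$ the minimizer is

$$\hat w=-\hat b=\frac{1-2\lambda}{1+4\lambda_2}.$$

Here $A_{11}=A_{12}=2$, $A_{22}=2+4\lambda_2$ and $1^\alpha=(0,2)^{\mathrm T}$. Hence

$$-M^{-1}1^\alpha=\frac{(2,-2)^{\mathrm T}}{1+4\lambda_2},\qquad A_l^{-1}1^\alpha=\frac{(-1,1)^{\mathrm T}}{2\lambda_2}.$$

The first vector is the true slope of $(\hat b,\hat w)$. The second differs from it in both sign and size.

**Example 2.** Let $p=2$, $\boldsymbol x_1=-\boldsymbol x_2=(1,-1)^{\mathrm T}/\sqrt2$, $\delta=1/2$, $\lambda=0$ and $\lambda_2=1$. The genes are normalized, with $\rho=-1$. Near $b_1=0$, $\boldsymbol w_1=\boldsymbol x_1/4$, both loss terms lie in the third range of (1), and

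$$F_0=\tfrac34-\boldsymbol w_1^{\mathrm T}\boldsymbol x_1+2\|\boldsymbol w_1\|_2^2.$$

This point is therefore a minimizer. Both sides of (5) equal $1/2$, so the numerical constant $1/4$ cannot be lowered.

## 4 Conclusions

For a fixed positive ridge parameter, piecewise linearity of the HMSVM follows from the scalar identity (8) and the inequality (9). No characterization of the minimizers is needed, and the constraint enters only through the requirement $h\in V$. When the reduced Hessian is nonsingular, the same identity gives the slope formula of Li and Jia in corrected form. An exchange of two genes gives their grouping inequality with the best numerical constant.
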